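# Convex Darboux Property and Realization of Extended Normals to Moving Sets and Epigraphs

Claude

*Autonomous unpublished manuscript*

The extended normal cone to a moving set, and the extended subdifferential of a moving function, can be larger than the basic constructions for the limiting object. We determine which enlargements occur when the limit is prescribed. We work in Banach spaces with separable duals under extended sequential normal compactness, which is automatic in finite dimensions. A field of cones must be normally compact and contain the basic normals. The only further restriction is an intermediate value property for convex test functions. For continuously moving closed sets it is required exactly at the points where the cone is acute. For lower semicontinuous functions with a limit bounded below on bounded sets, it is required at every point of the graph. Each field satisfying these conditions is produced, at all points simultaneously, by a family that is Lipschitzian in the Hausdorff distance. For sets in infinite dimensions we also characterize the fields obtained without normal compactness, and there the restriction disappears.

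*Keywords:* Variational analysis; Moving sets; Extended normal cone; Extended subdifferential; Darboux property; Normal compactness

*Mathematics Subject Classification:* 49J52, 49J53

## 1 Introduction

Optimality conditions for problems with moving data involve limits of normals taken with respect to both the point and the parameter. Such limits appear in multiobjective optimization and optimal control [2, 12]. Mordukhovich and Wang [13] developed a calculus for the resulting *extended normal cone* and *extended subdifferentials*, together with the *extended sequential normal compactness* (ESNC) property needed in infinite dimensions. The extended objects contain the basic ones, and the inclusion can be strict. For instance, the functions $t\sin(x/t)$ converge uniformly to zero, while their extended subdifferential is $[-1,1]$.

This paper addresses the inverse problem: *given the limiting set or function, which extended normal cones and subdifferentials are possible?* The answer is not governed by connectedness or by convexity alone. Take the zero function on the plane as the limit. A circle through the origin together with its center is an extended subdifferential. The same circle together with a point outside it is not.

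Earlier work treats special classes of families or special limits. Attouch's theorem [1] and its nonconvex extensions [9, 14] give conditions under which no enlargement occurs. For Lipschitzian functions on $\mathbb R^n$, smooth approximations can produce exactly the Clarke subdifferential; see [15, Theorem 9.67] and the sharper results of Czarnecki and Rifford [6], who also treat epi-Lipschitzian sets. Schechtman [16] found a restriction for definable families, whose gradient limits admit a variational stratification. Related questions about a *single differentiable* function concern Malý's Darboux theorem [10], gradient ranges of bumps [3, 8], and prescribed limiting subdifferentials [7]. We know of no earlier necessary and sufficient condition for arbitrary families with a prescribed limit.

We give such conditions in spaces with separable duals. Their core is the following *convex Darboux property*. A maximum of finitely many linear functions that is negative on the nonzero basic normals, and positive at some extended normal, must vanish at a nonzero extended normal. Under ESNC this holds for epigraphs of jointly lower semicontinuous families. It also holds for continuously moving sets whose extended normal cone is acute. Conversely, it is the only restriction besides normal compactness and containment of the basic normals; for functions we assume here that the limit is bounded below on bounded sets.

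Necessity is proved by sliding a cone, in the spirit of multidirectional mean value inequalities [4] and comparison with cones [5]. Sufficiency combines two operations. The first tilts a flat piece of the boundary in small steps, as is done for bumps in [3, 8]. The second superimposes translates of several approximations and cuts off the resulting corner. It exploits the observation [13, Proposition 5.1] that extended normals do not see small translations.

Section 2 collects definitions and tools. Section 3 establishes the Darboux property, and Section 4 contains the constructions. The characterizations, with examples, are given in Section 5.

Throughout the paper, $Z\neq\{0\}$ and $X$ are Banach spaces with separable duals; equivalently, they are separable Asplund spaces. The closed unit balls of $Z$ and $Z^*$ are $B$ and $B^*$. We give $B^*$ its weak* topology, which is compact and metrizable. The Hausdorff distance is denoted by $\operatorname{haus}$, and all cones contain the origin.

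## 2 Definitions and Preliminaries

The *Fréchet normal cone* to a closed set $\Theta\subset Z$ at $y\in\Theta$ is

$$\widehat N(y;\Theta):=\Big\{v\in Z^*\ \Big|\ \limsup_{y'\to y,\ y'\in\Theta}\frac{\langle v,y'-y\rangle}{\|y'-y\|}\le0\Big\}.$$

A Fréchet normal to a set is also a Fréchet normal to every subset containing the point in question. Put

$$\mathcal N(\Theta):=\{(y,v)\mid y\in\Theta,\ v\in\widehat N(y;\Theta),\ \|v\|=1\}.$$

Distances between pairs are measured in the maximum norm of $Z\times Z^*$.

Let $\{\Omega_t\}_{t\in T}$ be closed subsets of $Z$ indexed by a metric space. Fix $\bar t\in T$ and write $\Omega:=\Omega_{\bar t}$. The *extended normal cone* $\overline N(z;\Omega_{\bar t})$ at $z\in\Omega$ consists of the weak* limits of sequences $v_k\in\widehat N(y_k;\Omega_{t_k})$ with $(t_k,y_k)\to(\bar t,z)$, where $t_k=\bar t$ is allowed. The family is *ESNC* at $(\bar t,z)$ if every such sequence that is weak* null is norm null. In our setting these are the notions of [13]. The constant family gives the *basic normal cone* $N(z;\Omega)$.

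Let $S(z)$ be the set of the above limits obtained with $\|v_k\|=1$, and let $A(z)\subset S(z)$ be the corresponding set for the constant family. Both mappings have closed graphs in $\Omega\times B^*$, by a diagonal argument. Since weak* convergent sequences are bounded,

$$\overline N(z;\Omega_{\bar t})=\{0\}\cup\mathbb R_+S(z),\qquad N(z;\Omega)=\{0\}\cup\mathbb R_+A(z),\qquad \text{ESNC at }(\bar t,z)\iff0\notin S(z). \tag{2.1}$$

Compactness of $B^*$ gives the following fact, and its analog for $A(z)$.

**(C)** If a weak* continuous function $g$ is positive on $S(z)$, then there is $c>0$ such that $g(v)\ge c$ for all $(y,v)\in\mathcal N(\Omega_t)$ with $(t,y)$ near $(\bar t,z)$.

For lower semicontinuous (l.s.c.) functions $\varphi_t\colon X\to(-\infty,\infty]$ we take $Z=X\times\mathbb R$ with the sum norm and $\Omega_t=\operatorname{epi}\varphi_t$. At $z=(x,\varphi_{\bar t}(x))$, the *extended subdifferential* and the *extended singular subdifferential* are

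$$\bar\partial\varphi_{\bar t}(x):=\{x^*\mid(x^*,-1)\in\overline N(z;\Omega_{\bar t})\},\qquad \bar\partial^\infty\varphi_{\bar t}(x):=\{x^*\mid(x^*,0)\in\overline N(z;\Omega_{\bar t})\}.$$

Together they determine $\overline N(z;\Omega_{\bar t})\subset X^*\times\mathbb R_-$. The family is *ESNEC* at $(\bar t,x)$ if its epigraphs are ESNC at $(\bar t,z)$. The basic subdifferential $\partial f$ corresponds to the constant family.

**Definition 2.1 (continuity of families).** The family $\{\Omega_t\}$ is *outer semicontinuous* if $y_k\in\Omega_{t_k}$ and $(t_k,y_k)\to(\bar t,y)$ imply $y\in\Omega$. It is *continuous* if, in addition, $\operatorname{dist}(z;\Omega_t)\to0$ as $t\to\bar t$ for all $z\in\Omega$. It is *Lipschitzian* if $T=[0,1]$, $\bar t=0$, and $\operatorname{haus}(\Omega_s,\Omega_t)\le|s-t|$ for all $s,t$.

Lipschitzian families are continuous. For epigraphs, outer semicontinuity means that $(t,x)\mapsto\varphi_t(x)$ is l.s.c. at each point of $\{\bar t\}\times X$. We then call the family *jointly l.s.c.*

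**Definition 2.2 (normally compact cone fields).** A *cone field* on $\Lambda\subset Z$ is a mapping $K\colon\Lambda\rightrightarrows Z^*$ whose values are cones. Let $S_K(z)$ be the set of weak* limits of unit vectors $v_k\in K(z_k)$ with $z_k\to z$ in $\Lambda$. The field is *normally compact* if $S_K(z)\subset K(z)\setminus\{0\}$ for all $z\in\Lambda$.

The graph of $S_K$ is closed in $\Lambda\times B^*$, and a normally compact field satisfies $K(z)=\{0\}\cup\mathbb R_+S_K(z)$. In finite dimensions, normal compactness just says that the graph of $K$ is closed relative to $\Lambda\times Z^*$.

**Definition 2.3 (acute cones and the convex Darboux property).** Let $N\subset K$ be cones in $Z^*$.

(i) $K$ is *acute* if there is $e\in Z$ with $\langle v,e\rangle<0$ for all $v\in K\setminus\{0\}$.

(ii) A *test function* has the form $h(v)=\max_{1\le i\le m}\langle v,q_i\rangle$ with $q_i\in Z$. The cone $K$ has the *convex Darboux property over* $N$ if every test function that is negative on $N\setminus\{0\}$ and has no zero in $K\setminus\{0\}$ is negative on $K\setminus\{0\}$.

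A closed cone in $\mathbb R^n$ is acute if and only if its convex hull contains no line.

We use three facts about closed sets in Asplund spaces. They are the approximate extremal principle [11, Theorem 2.20] in normalized form, the approximation of $\varepsilon$-normals underlying [11, Theorem 2.35], and [11, Lemma 2.37].

**(T1)** Let $p\in\Theta_1\cap\Theta_2$, and let $\Theta_1\cap(\Theta_2+a_j)=\emptyset$ for some $a_j\to0$. Then for every $\gamma>0$ there are $(y_i,v_i)\in\mathcal N(\Theta_i)$, $i=1,2$, with $\|y_i-p\|<\gamma$ and $\|v_1+v_2\|<\gamma$.

**(T2)** Suppose that the upper limit in the definition of $\widehat N(y;\Theta)$ is at most $\varepsilon$. Then for every $\gamma>0$ there is $y'\in\Theta\cap(y+\gamma B)$ with $v\in\widehat N(y';\Theta)+(\varepsilon+\gamma)B^*$.

**(T3)** Let $f$ be l.s.c. Each Fréchet normal $(x^*,0)$ to $\operatorname{epi}f$ at $(x,f(x))$ is a norm limit of Fréchet normals with negative last component at points $(x_j,f(x_j))\to(x,f(x))$.

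The next two lemmas are of a standard type. We prove them in the form needed below.

**Lemma 2.4 (normals to unions).** *Let $\Theta$ be the closure of the union of an arbitrary collection of closed sets $\Theta_i$. Then $\mathcal N(\Theta)$ lies in the norm closure of $\bigcup_i\mathcal N(\Theta_i)$.*

**Proof.** Take $(y,v)\in\mathcal N(\Theta)$ and a small $\gamma>0$. Choose $r\in(0,\gamma)$ so that

$$g(y'):=\gamma\|y'-y\|-\langle v,y'-y\rangle\ge0\quad\text{on }\Theta\cap(y+rB).$$

Some $\Theta_i$ contains a point $y_1$ with $\|y_1-y\|<r/4$ and $g(y_1)<\gamma r/4$. Ekeland's principle gives $y_2$ with $\|y_2-y_1\|\le r/4$ that minimizes $g+\gamma\|\cdot-y_2\|$ on $\Theta_i\cap(y+rB)$. Hence $\langle v,y'-y_2\rangle\le2\gamma\|y'-y_2\|$ for $y'\in\Theta_i$ near $y_2$. By (T2), $v$ is within $3\gamma$ of a Fréchet normal to $\Theta_i$ at a point within $2\gamma$ of $y$. Normalize it and let $\gamma\downarrow0$. $\triangle$

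**Lemma 2.5 (invariance along a direction).** *Let $\Theta$ be closed, let $y\in\Theta$, and let $O$ be an open set containing $[y,y+d]$. Suppose that for some $c>0$ we have $\langle v,d\rangle\le-c$ whenever $(y',v)\in\mathcal N(\Theta)$ and $y'\in O$. Then $[y,y+d]\subset\Theta$.*

**Proof.** Since $d$ can be scaled, it suffices to show that $y+d\in\Theta$. If this fails, let $p$ be the last point of the segment in $\Theta$ and put $\Pi:=[p,y+d]$. The set $\Pi+\tau d$ misses $\Theta$ for small $\tau>0$. Apply (T1) to $\Theta$ and $\Pi$. For small $\gamma$ we have $y_1\in O$ and $y_2\ne y+d$. Thus $\langle v_2,d\rangle\le0$, and so $\langle v_1,d\rangle\ge-\gamma\|d\|>-c$, a contradiction. $\triangle$

## 3 Convex Darboux Property of Extended Normals

We begin with families that are locally invariant in one direction.

**Theorem 3.1 (Darboux property for directionally invariant families).** *Let $\{\Omega_t\}$ be outer semicontinuous and ESNC at $(\bar t,z)$, where $z\in\Omega$. Suppose that there are $e\in Z$, an open ball $O$ centered at $z$, and a neighborhood $T_0$ of $\bar t$ such that*

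$$[\,t\in T_0,\ \ y\in\Omega_t\cap O,\ \ s\ge0,\ \ y+se\in O\,]\ \Longrightarrow\ y+se\in\Omega_t. \tag{3.1}$$

*Suppose also that $z-se\notin\Omega$ for all small $s>0$. Then $\overline N(z;\Omega_{\bar t})$ has the convex Darboux property over $N(z;\Omega)$.*

**Proof.** Let $z=0$. Take a test function $h=\max_i\langle\cdot,q_i\rangle$ that is negative on $N(0;\Omega)\setminus\{0\}$ and vanishes at no nonzero extended normal. By ESNC, $h$ is negative on $A(0)$ and has no zero in $S(0)$. Using (C), shrink $O$ and $T_0$ and find $c>0$ such that

$$|h(v)|\ge c\quad\text{if }(y,v)\in\mathcal N(\Omega_t),\ y\in O,\ t\in T_0, \tag{3.2}$$

$$h(v)\le-c\quad\text{if }(y,v)\in\mathcal N(\Omega),\ y\in O. \tag{3.3}$$

Let $\delta$ be the radius of $O$. After multiplying $h$, $c$, and $e$ by small positive numbers, we may assume that $\|q_i\|,\|e\|<\delta/4$ and that $-se\notin\Omega$ for $0<s\le2$. Put

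$$Q:=\operatorname{co}\{q_1,\dots,q_m\},\qquad\Delta:=[0,1]Q,\qquad G:=(-e-\Delta)\cup(-[0,1]e-Q).$$

The compact set $G$ misses $\Omega$. Indeed, suppose that $-e-\tau q\in\Omega$ with $\tau\in[0,1]$ and $q\in Q$. Then (3.3) and Lemma 2.5 with $d=q$ give $-e\in\Omega$, which is false. Suppose next that $-se-q\in\Omega$ with $s\in[0,1]$ and $q\in Q$. Take $\beta\in(0,1]$ with $\beta\|e\|\le c/2$. The same lemma with $d=q-\beta e$ gives $-(s+\beta)e\in\Omega$, which is also false.

By outer semicontinuity and compactness, we can shrink $T_0$ and find $\kappa\in(0,\delta/4)$ such that

$$\Omega_t\cap(y+G)=\emptyset\quad\text{whenever }t\in T_0,\ \|y\|<\kappa. \tag{3.4}$$

We claim that for such $t$ and $y$,

$$\Omega_t\cap(y-\Delta)\neq\emptyset\ \Longrightarrow\ y\in\Omega_t. \tag{3.5}$$

Let $s$ be the largest number in $[0,1]$ for which $y-se-\Delta$ meets $\Omega_t$. By (3.4), $s<1$. Put $x:=y-se$ and $\Pi:=x-\Delta$, and take $p\in\Omega_t\cap\Pi$. By (3.4) again, $p\notin x-Q$.

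Suppose that $p\ne x$. Since $\Pi-\tau e$ misses $\Omega_t$ for small $\tau>0$, we can apply (T1) to $\Omega_t$ and $\Pi$. For small $\gamma$ we have $y_1\in O$ and $y_2\notin\{x\}\cup(x-Q)$. Hence $y_2=x-\tau q$ with $q\in Q$ and $0<\tau<1$. The convex set $\Pi$ contains $x$ and all the points $y_2-(1-\tau)q_i$. Therefore

$$\langle-v_2,q\rangle\ge0\quad\text{and}\quad\langle-v_2,q_i\rangle\le0\ \text{ for all }i,$$

so $h(-v_2)=0$. It follows that $|h(v_1)|\le\gamma\max_i\|q_i\|$, which contradicts (3.2) for small $\gamma$. Thus $x=p\in\Omega_t$, and (3.1) gives $y\in\Omega_t$. This proves (3.5).

Finally, let $(y,v)\in\mathcal N(\Omega_t)$ with $t\in T_0$ and $\|y\|<\kappa$. Applying (3.5) to $y+\tau q_i$, we get $y+\tau q_i\in\Omega_t$ for small $\tau>0$. Hence $h(v)\le0$. So $h\le0$ on $S(0)$, and $h$ is negative there because it has no zero. $\triangle$

**Corollary 3.2 (epigraphs and acute cones).** *Let $\{\Omega_t\}$ be ESNC at $(\bar t,z)$. Then $\overline N(z;\Omega_{\bar t})$ has the convex Darboux property over $N(z;\Omega)$ in each of the following cases:*

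(i) *$\Omega_t=\operatorname{epi}\varphi_t$ for a jointly l.s.c. family, and $z=(x,\varphi_{\bar t}(x))$.*

(ii) *The family $\{\Omega_t\}$ is continuous, and $\overline N(z;\Omega_{\bar t})$ is acute.*

**Proof.** In case (i), apply Theorem 3.1 with $e=(0,1)$.

In case (ii), (C) provides $e$, $c>0$, $O$, and $T_0$ such that $\langle v,e\rangle\le-2c$ for $(y,v)\in\mathcal N(\Omega_t)$, $y\in O$, $t\in T_0$. By Lemma 2.5, (3.1) holds with any $d\in e+cB$ in place of $e$. If $z-se\notin\Omega$ for all small $s>0$, Theorem 3.1 applies.

Otherwise, fix $s>0$ with $z-se\in\Omega$ and with $s(\|e\|+c)$ less than the radius of $O$. For $t$ near $\bar t$ there is $y_t\in\Omega_t$ with $\|y_t-(z-se)\|<sc/2$. Every point within $sc/2$ of $z$ has the form $y_t+sd$ with $d\in e+cB$, and so it belongs to $\Omega_t$. Thus $\overline N(z;\Omega_{\bar t})=\{0\}$, and there is nothing to prove. $\triangle$

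In particular, a single gap in the extended subdifferential excludes all subgradients beyond it, including the singular ones.

**Corollary 3.3 (gaps in extended subdifferentials).** *Let $\{\varphi_t\}$ be a jointly l.s.c. family of l.s.c. functions on $\mathbb R^n$. Suppose that $f:=\varphi_{\bar t}$ is Lipschitzian around $x$, and let $C:=\operatorname{co}\partial f(x)$ be its Clarke subdifferential. If for some $\delta>0$ no point of $\bar\partial\varphi_{\bar t}(x)$ is at distance exactly $\delta$ from $C$, then*

$$\bar\partial\varphi_{\bar t}(x)\subset C+\delta B^*\quad\text{and}\quad\bar\partial^\infty\varphi_{\bar t}(x)=\{0\}.$$

*Consequently, if $\bar\partial\varphi_{\bar t}(x)\setminus C$ has zero one-dimensional Hausdorff measure, then it is empty and $\bar\partial^\infty\varphi_{\bar t}(x)=\{0\}$.*

**Proof.** Let $\sigma_C$ be the support function of $C$, and put

$$h(x^*,\lambda):=\max_{\|u\|=1}\big[\langle x^*,u\rangle+\lambda(\sigma_C(u)+\delta)\big].$$

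Then $h(x^*,0)=\|x^*\|$. Moreover, $h(x^*,-1)$ equals $\operatorname{dist}(x^*;C)-\delta$ outside $C$ and is negative on $C$. Thus $h$ vanishes at no nonzero extended normal. It is negative on the nonzero basic normals, which are the positive multiples of $\partial f(x)\times\{-1\}$.

Restricting $u$ to a sufficiently fine finite net gives a test function with the same signs on the compact set of unit extended normals. By Corollary 3.2(i), $h$ is negative on that set, which proves the first assertion. Under the hypothesis of the second, almost every $\delta>0$ is omitted, because $\operatorname{dist}(\cdot;C)$ is Lipschitzian. $\triangle$

The conclusion $\bar\partial^\infty\varphi_{\bar t}(x)=\{0\}$ verifies the qualification condition in the sum rule of [13, Corollary 4.9].

## 4 Approximations with Prescribed Normals

Fix a closed set $\Omega$, a point $z_0\in\Omega$, and a set $V\subset Z^*\setminus\{0\}$. We want to perturb $\Omega$ so that a chosen vector of $V$ becomes a normal near $z_0$, without creating normals in directions far from $V$. Put

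$$F:=\mathcal N(\Omega)\cup\{(z_0,v/\|v\|)\mid v\in V\}.$$

**Definition 4.1 (admissible sets and facets).** A closed set $\Theta$ is *$\rho$-admissible* for $(z_0,V)$ if

$$\operatorname{haus}(\Theta,\Omega)<\rho\quad\text{and}\quad\sup\{\operatorname{dist}(p;F)\mid p\in\mathcal N(\Theta)\}<\rho.$$

It has the *facet* $v$ at $y$ if it coincides near $y$ with $\{z\mid\langle v,z-y\rangle\le0\}$. It *$\rho$-realizes* $v$ if it is $\rho$-admissible and has the facet $v$ at some $y$ with $\|y-z_0\|<\rho$.

Write $\Theta^s:=\operatorname{cl}(\Theta+sB)$, and call $\Theta$ *$e$-invariant* if $\Theta+\mathbb R_+e\subset\Theta$. The first construction makes a small hole and needs no Darboux property.

**Lemma 4.2 (holes).** *If $0\in\operatorname{co}V$, then for every $b\in V$ and $\rho>0$ some set $\rho$-realizes $b$.*

**Proof.** Let $z_0=0$, and take $v_1,\dots,v_m\in V$ with $0\in\operatorname{co}\{v_i\}$. Fix $r\in(0,\rho/2)$. Choose $\eta>0$ so small that for $\|u\|\le\eta$ the vector $v_i+u$ is nonzero and its normalization is within $\rho/2$ of that of $v_i$. Consider the open set

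$$H:=\{z\mid\langle b,z\rangle>0,\ \ \langle v_i,z\rangle>\eta(\|z\|-r)\text{ for all }i\}.$$

Averaging the last inequalities shows that $\|z\|<r$ on $H$. The complement of $H$ is the union of the half-spaces $\{\langle b,z\rangle\le0\}$ and $\{\langle v_i+u,z\rangle\le-\eta r\}$ with $\|u\|\le\eta$. Every normal to this complement is therefore a normal to one of these half-spaces.

Put $\Theta:=\Omega^{2r}\setminus H$. It coincides locally with $\Omega^{2r}$ at points outside $rB$, and with $Z\setminus H$ at points of $rB$. It has the facet $b$ at $0$, and $\operatorname{haus}(\Theta,\Omega)\le2r$. Lemma 2.4, applied to $\Omega^{2r}$ as the closure of a union of translates of $\Omega$, shows that $\Theta$ is $\rho$-admissible. $\triangle$

The second construction attaches a small convex cap.

**Lemma 4.3 (caps).** *Let $\Theta$ be closed, $y\in\Theta$, $\|w\|=1$, $0<\eta<1$, and $r>0$. Assume that*

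(i) *$y+z\in\Theta$ whenever $\|z\|\le2r$ and $\langle w,z\rangle\le-\eta r/2$;*

(ii) *$y+a\notin\Theta$ for some $a$ with $\|a\|<r$ and $\langle w,a\rangle<\eta r/2$.*

*Then there is a closed set $\Theta'$ with $\Theta\subset\Theta'\subset\Theta\cup(y+2rB)$ that has the facet $w$ at $y+a$. Every $(y',w')\in\mathcal N(\Theta')\setminus\mathcal N(\Theta)$ satisfies $\|y'-y\|\le2r$ and $\|w'-w\|\le2\eta$. If $\Theta$ is $e$-invariant, $\|e\|=1$, and $\langle w,e\rangle\le-\eta$, then $\Theta'$ is $e$-invariant.*

**Proof.** Put

$$p(z):=\langle w,z-a\rangle+\eta\max\{\|z\|-r,0\},\qquad C:=\{z\in2rB\mid p(z)\le0\},\qquad\Theta':=\Theta\cup(y+C).$$

If $z\in C$ and $\|z\|=2r$, then $\langle w,z\rangle<-\eta r/2$, and so $y+z\in\Theta$. Hence $\Theta'$ coincides with $y+\{p\le0\}$ near each point of $\Theta'\setminus\Theta$. This gives the facet at $y+a$.

The convex function $p$ takes negative values and has subgradients in $w+\eta B^*$. Thus the unit normals to $\{p\le0\}$ are within $2\eta$ of $w$. At points of $\Theta$, normals to $\Theta'$ are normals to $\Theta$.

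For the last assertion, note that $p$ is nonincreasing in the direction $e$. A ray in this direction starting in $y+C$ stays there until it leaves $y+2rB$. At that moment it is in $\Theta$, where it remains. $\triangle$

The next result is the main step toward sufficiency.

**Theorem 4.4 (realization under the Darboux property).** *Let $S_0\subset B^*$ be a nonempty weak\* compact set containing $A(z_0)$. Let $e$ be a unit vector with $\langle s,e\rangle\le0$ on $S_0$. Assume that*

(H1) *each point of $A(z_0)$ is the weak\* limit of vectors $v_j$ with $(y_j,v_j)\in\mathcal N(\Omega)$, $y_j\to z_0$, and $\langle v_j,e\rangle<0$;*

(H2) *each test function that is negative on $A(z_0)$ and has no zero in $S_0$ is negative on $S_0$.*

*Let $E\ni e$ be a finite-dimensional subspace of $Z$ with the restriction map $\pi\colon Z^*\to E^*$. Let $0<\varepsilon<1$ satisfy $\varepsilon\le\operatorname{dist}(0;\pi S_0)$, and put*

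$$V:=\{v\in6B^*\mid\operatorname{dist}(\pi v;\pi S_0)<\varepsilon,\ \langle v,e\rangle<0\}.$$

*Then for every $v\in V$ and $\rho>0$ some set $\rho$-realizes $v$. This set can be chosen $e$-invariant if $\Omega$ is.*

**Proof.** If $\Omega$ is $e$-invariant, we include $e$-invariance in the definition of admissibility. Translations, unions, and closures preserve it.

Lemma 4.3 will always be applied to a $\rho$-admissible set, with $w$ a normalized element of $V$ and

$$\eta<\min\{\rho/2,-\langle w,e\rangle\},\qquad\|y-z_0\|+2r<\rho. \tag{4.1}$$

Under these conditions the resulting set is again $\rho$-admissible, and it $\rho$-realizes $w$. Call $v\in V$ *realizable* if it is $\rho$-realized for every $\rho>0$.

*Step 1: if $(y,v)\in\mathcal N(\Omega)$, $v\in V$, and $\|y-z_0\|<\rho$, then $v$ is $\rho$-realized.*

Take $w=v$ and $\eta$, $r$ as in (4.1). Since $v$ is a Fréchet normal, we can choose $r$ so small that $\langle v,y'-y\rangle\le\eta r/8$ for all $y'\in\Omega\cap(y+3rB)$. By Lemma 2.4, the set

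$$\Theta:=\operatorname{cl}\big(\Omega+\{z\in2rB\mid\langle v,z\rangle\le0\}\big)$$

is $\rho$-admissible. It satisfies Lemma 4.3(i). Every point $y+z\in\Theta$ with $\|z\|<r$ has $\langle v,z\rangle\le\eta r/8$. So (ii) holds for any $a$ with $\|a\|<r$ and $\langle v,a\rangle=\eta r/4$, and the lemma applies.

*Step 2: if $v$ is $\rho$-realized and $[v,v']\subset V$, then $v'$ is $\rho$-realized.*

Choose $\eta$ satisfying (4.1) for all normalized points of the segment. Select such points $w_0=v/\|v\|,\dots,w_n=v'/\|v'\|$ with $\|w_j-w_{j-1}\|\le\eta/4$. Suppose that $\Theta$ $\rho$-realizes $w_{j-1}$ at $y$. For small $r$, Lemma 4.3(i) holds with $w=w_j$, since $\|z\|\le2r$ and $\langle w_j,z\rangle\le-\eta r/2$ imply $\langle w_{j-1},z\rangle\le0$. Condition (ii) holds with $a=-\tau e$ for small $\tau>0$. After $n$ applications of the lemma we obtain $v'$.

*Step 3: if $v_1,\dots,v_m$ are realizable and $v=\sum_i\lambda_iv_i\in V$ with $\lambda_i>0$, then $v$ is realizable.*

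Let $\Theta_i$ $(\rho/2)$-realize $v_i$ at $y_i$. The set $\Theta:=\bigcup_i(\Theta_i-y_i+z_0)$ is $\rho$-admissible. Near $z_0$ it coincides with

$$\{z\mid\min_i\langle v_i,z-z_0\rangle\le0\}.$$

This set contains the half-space $\{\langle v,z-z_0\rangle\le0\}$ and misses $z_0-\tau e$ for $\tau>0$. Apply Lemma 4.3 with $y=z_0$, $w=v/\|v\|$, and $a=-\tau e$, where $r$ and then $\tau$ are small.

*Step 4: the realizable vectors are separated from the others.*

For $\sigma\in\pi S_0$ consider the nonempty convex sets

$$P_\sigma:=\{\xi\in E^*\mid\|\xi-\sigma\|<\varepsilon,\ \langle\xi,e\rangle<0\},\qquad V_\sigma:=\{v\in6B^*\mid\pi v\in P_\sigma\}.$$

Then $V=\bigcup_\sigma V_\sigma$. By the Hahn–Banach theorem, each $\xi\in P_\sigma$ has an extension to $Z$ of norm at most $2$. By Step 2, either all elements of $V_\sigma$ are realizable or none is. Let $S_1$ and $S_2$ be the sets of $\sigma$ of the first and second kind, respectively. Steps 1 and 2 together with (H1) give $\pi A(z_0)\subset S_1$.

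Let $\Gamma\subset E^*$ be the convex cone generated by $\{0\}\cup\bigcup_{\sigma\in S_1}P_\sigma$. We claim that $\Gamma\cap P_\sigma=\emptyset$ for $\sigma\in S_2$. Otherwise some $\xi\in P_\sigma$ can be written as $\sum_i\lambda_i\xi_i$ with $\lambda_i>0$, $\xi_i\in P_{\sigma_i}$, and $\sigma_i\in S_1$. Extend $\xi$ and $\xi_i$ to $v,v_i\in2B^*$, and put $\ell:=\sum_i\lambda_i$.

If $\ell\le1$, then $\sum_i\lambda_iv_i\in V_\sigma$, and this vector is realizable by Step 3. If $\ell>1$, put $u:=(v-\sum_i\lambda_iv_i)/\ell$. Then $\pi u=0$ and $\|u\|\le4$, so $v_i+u\in V_{\sigma_i}$. Hence $v=\sum_i\lambda_i(v_i+u)\in V_\sigma$ is realizable by Step 3. Both cases contradict $\sigma\in S_2$, and the claim follows.

Nonzero elements of $\Gamma$ are negative at $e$, and $\|\sigma\|\ge\varepsilon$ on $\pi S_0$. So the claim gives $\operatorname{dist}(\sigma;\Gamma)\ge\varepsilon$ for $\sigma\in S_2$. Since $S_1\subset\operatorname{cl}\Gamma$, the set $S_2$ is compact.

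*Step 5: the set $S_2$ is empty.*

Suppose not. For each $\sigma\in S_2$, separation gives $q\in E$ with $\langle\sigma,q\rangle>0$ and $\langle\cdot,q\rangle\le0$ on $\operatorname{cl}\Gamma$. We check that $\langle\cdot,q\rangle<0$ on $S_1$. Suppose that $\langle\sigma',q\rangle=0$ for some $\sigma'\in S_1$. The set $\operatorname{cl}P_{\sigma'}\subset\operatorname{cl}\Gamma$ is a neighborhood of $\sigma'$ relative to the half-space $\{\langle\xi,e\rangle\le0\}$. Thus $\sigma'$ is a local, and hence a global, maximizer of $\langle\cdot,q\rangle$ on this half-space. This is impossible because the half-space contains $\sigma$.

By compactness, finitely many such vectors $q$ define a test function that is positive on $S_2$ and negative on $S_1$. Viewed on $Z^*$, it is negative on $A(z_0)$, has no zero in $S_0$, and is positive somewhere on $S_0$. This contradicts (H2). $\triangle$

It remains to join a sequence of approximations into one family.

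**Lemma 4.5 (Lipschitzian interpolation).** *Put $\rho_k:=2^{-k}/6$, and let $\Theta_k$ be $\rho_k$-admissible for $(z_k,V_k)$, $k\ge1$. Then there is a Lipschitzian family with $\Omega_0=\Omega$ and $\Omega_{2^{1-k}}=\Theta_k$ such that for every $z\in\Omega$ and $w\in S(z)$ one of the following holds:*

(i) *$w\in A(z)$.*

(ii) *$w$ is the weak\* limit of $v_j/\|v_j\|$, where $v_j\in V_{k_j}$, $k_j\to\infty$, and $z_{k_j}\to z$.*

*If $\Omega$ and all $\Theta_k$ are $e$-invariant, so are all $\Omega_t$.*

**Proof.** Let $\delta:=2\rho_k$, so that $\operatorname{haus}(\Theta_k,\Theta_{k+1})<\delta$. As $t$ decreases through $[2^{-k},2^{1-k}]$, an interval of length $3\delta$, let $\Omega_t$ run through the three paths

$$\Theta_k^{s},\qquad\Theta_k^{\delta-s}\cup\Theta_{k+1}^{s},\qquad\Theta_{k+1}^{\delta-s},\qquad0\le s\le\delta.$$

Their endpoints match because $\Theta_{k+1}\subset\Theta_k^\delta$ and $\Theta_k\subset\Theta_{k+1}^\delta$. Each path is $1$-Lipschitzian, and $\operatorname{haus}(\Theta_k,\Omega)\to0$. Hence the family is Lipschitzian on $[0,1]$.

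Every set on these paths is the closure of a union of translates of $\Theta_k$ and $\Theta_{k+1}$ by vectors in $\delta B$. This gives $e$-invariance. By Lemma 2.4, each element of $\mathcal N(\Omega_t)$ is at distance at most $3\rho_k$ from the union of the sets $F$ associated with $k$ and $k+1$. Passing to subsequences yields (i) or (ii). $\triangle$

## 5 Characterizations of Extended Normals and Subgradients

We state the results for sets and for functions first and then prove them together. In finite dimensions, the ESNC and ESNEC requirements and the lower boundedness assumption hold automatically.

**Theorem 5.1 (extended normals to moving sets).** *Let $Z$ have a separable dual, let $\Omega\subset Z$ be nonempty and closed, and let $K$ be a cone field on $\Omega$. The following are equivalent:*

(a) *There is a continuous family of closed sets with $\Omega_{\bar t}=\Omega$ that is ESNC at $(\bar t,z)$ and satisfies $\overline N(z;\Omega_{\bar t})=K(z)$ for every $z\in\Omega$.*

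(b) *There is a Lipschitzian family with the properties in* (a).

(c) *$K$ is normally compact, $N(z;\Omega)\subset K(z)$ for all $z\in\Omega$, and $K(z)$ has the convex Darboux property over $N(z;\Omega)$ whenever $K(z)$ is acute.*

**Theorem 5.2 (extended subgradients of moving functions).** *Let $X$ have a separable dual, and let $f\colon X\to(-\infty,\infty]$ be proper, l.s.c., and bounded below on bounded sets. Let $K$ be a cone field on $\operatorname{gph}f:=\{(x,f(x))\mid f(x)<\infty\}$. The following are equivalent:*

(a) *There is a jointly l.s.c. family of l.s.c. functions with $\varphi_{\bar t}=f$ that is ESNEC at $(\bar t,x)$ and satisfies $\overline N(z;\operatorname{epi}\varphi_{\bar t})=K(z)$ for every $z=(x,f(x))\in\operatorname{gph}f$.*

(b) *There is a family as in* (a) *whose epigraphs form a Lipschitzian family.*

(c) *$K$ is normally compact, and for every $z\in\operatorname{gph}f$ we have $N(z;\operatorname{epi}f)\subset K(z)\subset X^*\times\mathbb R_-$ and $K(z)$ has the convex Darboux property over $N(z;\operatorname{epi}f)$.*

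**Proof of Theorems 5.1 and 5.2.** Put $\Lambda:=\Omega$ in the first theorem. In the second, put $\Omega:=\operatorname{epi}f$ and $\Lambda:=\operatorname{gph}f$. The implication (b)$\Rightarrow$(a) is clear.

(a)$\Rightarrow$(c). The inclusions follow from the definitions, and the Darboux property is Corollary 3.2. To check normal compactness, let $z_k\to z$ in $\Lambda$ and let unit vectors $v_k\in K(z_k)$ converge weak* to $v$. By (2.1), $v_k=\lambda_ks_k$ with $s_k\in S(z_k)$ and $\lambda_k=1/\|s_k\|\ge1$. Along a subsequence, $s_k$ converges weak* to some $s\in S(z)$, and $s\neq0$ by ESNC. Since $\liminf\|s_k\|\ge\|s\|$, the numbers $\lambda_k$ are bounded. Thus $v=\lambda s$ with $\lambda\ge1$, and so $v\in K(z)\setminus\{0\}$.

(c)$\Rightarrow$(b). We first note that

$$A(z)\subset S_K(z)\quad\text{for all }z\in\Lambda. \tag{5.1}$$

For sets this is immediate. For functions, a Fréchet normal to $\operatorname{epi}f$ at $(x',\mu)$ is also one at $(x',f(x'))$. Moreover, $(x',\mu)\to(x,f(x))$ within the epigraph forces $f(x')\to f(x)$. This proves (5.1). Combined with (T3), it also shows that (H1) holds at each point of $\operatorname{gph}f$ with $e=(0,1)$.

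If the graph of $S_K$ is empty, the constant family has the required properties. Otherwise, choose a sequence $(z_k,b_k)$ in this separable graph that has every point of the graph as a cluster point. Let $\{d_i\}$ be dense in $Z$.

Fix $k$ and put $S_0:=S_K(z_k)$, a weak* compact set not containing $0$. For functions, let $e:=(0,1)$. For sets with $K(z_k)$ acute, let $e$ be a unit vector from Definition 2.3(i); then (H1) follows from (5.1). Choose a finite-dimensional subspace $E_k$ that contains $d_1,\dots,d_k$ and $e$, when the latter is defined. By compactness we can take $E_k$ so large that its restriction map satisfies $0\notin\pi_kS_0$. Take $0<\varepsilon_k<\min\{1/k,\operatorname{dist}(0;\pi_kS_0)\}$ and put

$$V_k:=\{v\in6B^*\mid\operatorname{dist}(\pi_kv;\pi_kS_0)<\varepsilon_k\}.$$

We claim that some set $\Theta_k$ $\rho_k$-realizes, for $(z_k,V_k)$, a vector $b_k'\in V_k$ with $\|\pi_k(b_k'-b_k)\|<\varepsilon_k$.

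For functions, and for sets with $K(z_k)$ acute, this follows from Theorem 4.4 with $z_0=z_k$. Indeed, (H2) is the Darboux property in (c), and the set $V$ of that theorem is contained in $V_k$. For functions we choose $\Theta_k$ to be $(0,1)$-invariant.

In the remaining case $K(z_k)$ is not acute. Separation in $E_k^*$ then gives $0\in\operatorname{co}\pi_kS_0$. Thus some convex combination $u$ of points $s_i\in S_0$ satisfies $\pi_ku=0$. The vectors $s_i-u$ belong to $V_k$ and have $0$ in their convex hull. Lemma 4.2 proves the claim with $b_k'=b_k$.

Let $\{\Omega_t\}$ be the family given by Lemma 4.5. For functions, each $\Omega_t$ is closed, $(0,1)$-invariant, and within finite Hausdorff distance of $\operatorname{epi}f$. It contains no vertical line, because $f$ is bounded below on bounded sets. It is therefore the epigraph of a proper l.s.c. function.

Fix $z\in\Lambda$. The bounded sequence $b_k'-b_k$ is weak* null, and $b_k'$ is a Fréchet normal to $\Theta_k$ at a point within $\rho_k$ of $z_k$. By the choice of $(z_k,b_k)$, we get $S_K(z)\subset\overline N(z;\Omega_0)$. Hence $K(z)\subset\overline N(z;\Omega_0)$.

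Conversely, let $w\in S(z)$. In case (i) of Lemma 4.5, $w\in K(z)\setminus\{0\}$ by (5.1). In case (ii), choose $s_j\in S_K(z_{k_j})$ with $\|\pi_{k_j}(v_j-s_j)\|<\varepsilon_{k_j}$. Then $v_j-s_j$ is weak* null. Along a subsequence, $s_j$ converges weak* to some $s\in S_K(z)\subset K(z)\setminus\{0\}$, and $\|v_j\|\to\lambda\in[\|s\|,6]$. So $w=s/\lambda\in K(z)\setminus\{0\}$ again. By (2.1), the family is ESNC at $(0,z)$ and $\overline N(z;\Omega_0)=K(z)$. $\triangle$

For Lipschitzian limits, the criterion becomes an ordinary intermediate value property.

**Corollary 5.3 (prescribed extended subdifferential at a point).** *Let $X$ have a separable dual, let $f\colon X\to\mathbb R$ be Lipschitzian, and let $D\subset X^*$ be a weak\* compact set containing $\partial f(\bar x)$. There is a jointly l.s.c. family of l.s.c. functions, ESNEC at $(\bar t,\bar x)$, with*

$$\varphi_{\bar t}=f,\qquad\bar\partial\varphi_{\bar t}(\bar x)=D,\qquad\bar\partial^\infty\varphi_{\bar t}(\bar x)=\{0\}$$

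*if and only if every function $g(x^*)=\max_{1\le i\le m}(\langle x^*,q_i\rangle-\alpha_i)$ satisfies*

$$\Big[\max_{\partial f(\bar x)}g,\ \max_Dg\Big]\subset g(D). \tag{5.2}$$

*In this case the family can be chosen as in Theorem 5.2*(b), *with $\bar\partial\varphi_0(x)=\partial f(x)$ for all $x\ne\bar x$.*

**Proof.** Since $f$ is Lipschitzian, the constant family is ESNEC everywhere and its normal cones on the graph are $\mathbb R_+(\partial f(x)\times\{-1\})$. By Theorem 5.2 they form a normally compact field. The field stays normally compact when its value over $\bar x$ is enlarged to $\mathbb R_+(D\times\{-1\})$.

The functions $g$ are exactly the restrictions of test functions to $X^*\times\{-1\}$, and their class is invariant under adding constants. So (5.2) is the convex Darboux property over $\bar x$. Necessity follows from Corollary 3.2(i), and sufficiency from Theorem 5.2. $\triangle$

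**Example 5.4 (possible and impossible enlargements).**

(i) Let $f=0$ on $\mathbb R^2$. Every compact connected set containing $0$ satisfies (5.2). So does a circle through $0$ together with any closed subset of the disk it bounds, since a convex function attains its maximum over the disk on the circle. The circle together with one point outside the disk violates (5.2) for a linear $g$.

(ii) For the same $f$, let $D$ be the union of the upper half of the unit circle centered at $(1,0)$ and the segment $\{1\}\times[-5,0]$. A convex function with $g(0)<0$ and no zero in $D$ is negative on the arc. It is then negative at $(1,0)$, and hence on the segment. Thus $D$ is an extended subdifferential, although it does not lie in the convex hull of its component containing $0$.

(iii) Let $\Omega=\mathbb R\times\mathbb R_+$. Enlarge its basic normal cone at the origin, and nowhere else, by adding the rays through $(\pm1,0)$. The enlarged cone is not acute, so Theorem 5.1 produces it from a Lipschitzian family of sets. By Corollary 3.3, no jointly l.s.c. family of functions produces it. The conditions in Theorems 5.1(c) and 5.2(c) are therefore different.

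Our last result shows that for sets in infinite dimensions the Darboux restriction is due entirely to ESNC.

**Theorem 5.5 (extended normals without normal compactness).** *Let $Z$ be infinite-dimensional with a separable dual, let $\Omega\subset Z$ be nonempty and closed, and let $K$ be a cone field on $\Omega$. The following are equivalent:*

(a) *$K=\overline N(\cdot;\Omega_{\bar t})$ for a continuous family of closed sets with $\Omega_{\bar t}=\Omega$.*

(b) *The same holds for a Lipschitzian family.*

(c) *There is a mapping $\Sigma\colon\Omega\rightrightarrows B^*$ whose graph is closed in $\Omega\times B^*$ and contains $\mathcal N(\Omega)$, such that $K(z)=\{0\}\cup\mathbb R_+\Sigma(z)$ for all $z\in\Omega$.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) with $\Sigma=S$. Assume (c), so that $A(z)\subset\Sigma(z)$ for all $z$. If the graph of $\Sigma$ is empty, take the constant family. Otherwise, choose $(z_k,b_k)$ in this graph having each of its points as a cluster point.

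Let $\{d_i\}$ be dense in $Z$, and take unit vectors $u_k\in Z^*$ vanishing at $d_1,\dots,d_k$. Then $u_k$ is weak* null and $1\le\|b_k+2u_k\|\le3$. Put

$$V_k:=\{u_k,\,-u_k,\,b_k+2u_k\}.$$

Lemma 4.2 gives a set $\Theta_k$ that $\rho_k$-realizes $b_k+2u_k$ for $(z_k,V_k)$. For the family of Lemma 4.5, these facets yield $\Sigma(z)\subset\overline N(z;\Omega_0)$. By the same lemma, each $w\in S(z)$ belongs to $A(z)$, is zero, or is a positive multiple of a point of $\Sigma(z)$. Hence $\overline N(z;\Omega_0)=K(z)$. $\triangle$

For example, let $\Omega$ be a half-space in $\ell^2$ with outer normal $v$, and let $b$ be linearly independent of $v$. The cone $\mathbb R_+v\cup\mathbb R_+b$ is acute and fails the Darboux property over $\mathbb R_+v$. By Theorem 5.5, it is the extended normal cone of some Lipschitzian family at a boundary point. By Corollary 3.2(ii), no such family is ESNC there.

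Applied to graphs, Theorems 5.1 and 5.5 also describe the extended normal coderivatives [13] of set-valued mappings between spaces with separable duals whose closed graphs move continuously. They do not cover mixed coderivatives, or families required to be single-valued, smooth, or definable.
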